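# Summing Out the Middle Vertex: A Short Proof of the Depth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that update each pair of vertices through a third vertex search a graph to a depth that doubles with every layer. Mohsenvand's depth law makes this exact: from anonymous initial states, the reach of $L$ layers is $2^L-1$ steps. We give a shorter, self-contained proof of both halves, with the same constants and the same range of path lengths. On a path, the number of middle vertices carrying given states is a sum of polynomials in Kronecker deltas. Summing a product of deltas is a substitution, and a substitution at most doubles an offset. This one identity replaces the Weisfeiler–Leman colouring, window invariant, census and bijection of the original impossibility proof, and it applies unchanged to states on tuples of any length. The matching construction needs three channels and a single ReLU unit.

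## 1 Introduction

The hard half of the depth law is the limit on what a network can see. Mohsenvand[1] proves that $L$ pair layers can find a goal $2^L-1$ steps away and that, without vertex names, no such network finds one a step further. The first half is repeated squaring. The second does not follow from counting receptive fields, because every layer pools over all vertices, the goal included. One must show that this pooling does not reveal on which side a distant goal lies.

The existing proof compares two paths vertex by vertex[1]. It passes from networks to Weisfeiler–Leman colours, describes near and far pairs by labelled windows, and takes a census of the windows on each path. At every round it then builds a bijection between the middle vertices of the two paths, by translation near the pair and from the census elsewhere, and checks that the bijection is consistent and preserves the windows. We know of no other proof of the exact statement.

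We compute the pooled counts directly. After one extra point closes the path into a cycle, everything a layer reads is a polynomial in indicators of equations $p\equiv q+s$, and the sum over the middle vertex can be evaluated one monomial at a time. The method is that of quantifier elimination, whose sources we credit in Section 4. The proofs use no cited result. The other law of the same paper, the size law, already has a proof of a few lines and is not treated here.

## 2 Pair layers and the depth law

A pair network keeps a state $z_{xy}$ for each ordered pair of vertices of a directed graph. The graph has $n$ vertices, among them a current vertex $c$ and a goal $g$. The *atomic type* of $(x,y)$ records whether $x=y$, whether $x\to y$, whether $y\to x$, and which of $x,y$ equal $c$ or $g$. In an *anonymous pair network*, $z^{(0)}_{xy}$ is a function of the atomic type, and

$$z^{(\ell+1)}_{xy}=f_\ell\Big(z^{(\ell)}_{xy},\ \{\!\{(z^{(\ell)}_{xk},z^{(\ell)}_{ky})\}\!\}_k\Big), \tag{1}$$

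where the multiset runs over all vertices $k$. All these functions are arbitrary and may depend on $n$.

The *summed layer* is one update of this form:

$$z_{xy}\leftarrow z_{xy}+\sigma(\Gamma z_{xy})\odot\frac1{\sqrt n}\sum_k (Az_{xk})\odot(Bz_{ky}),\qquad z_{xy}\leftarrow z_{xy}+\mathrm{MLP}(z_{xy}). \tag{2}$$

Here $\Gamma,A,B$ are matrices, $\sigma$ is the logistic function and $\odot$ is the entrywise product. Write $[P]$ for the indicator of $P$, and $\operatorname{dist}(x,y)$ for the length of a shortest directed path from $x$ to $y$, infinite if there is none. The *standard initial state* has five channels,

$$R_{xy}=[x=y\text{ or }x\to y],\quad T_{xy}=R_{yx},\quad E_{xy}=[x\to y],\quad H_{xy}=[y=g],\quad F_{xy}=0 .$$

**Theorem 1 (Depth law[1]).** *Let $L\ge1$.*

*(i) For every $n$ there are two layers of the form (2), with ReLU MLPs of width 4 and weights depending only on $n$, with the following property. From the standard initial state, apply the first layer $L-1$ times and then the second once. A fixed linear read-out at $(c,v)$ is then positive if and only if $c\to v$ and $\operatorname{dist}(v,g)\le 2^L-1$.*

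*(ii) On the path $0\to1\to\dots\to n-1$, fix the current vertex $c$ and its child $v=c+1$. In any anonymous pair network, $z^{(L)}_{cv}$ is the same for all goals $g$ with*

$$|g-c|\ge2^L,\qquad |g-v|\ge 2^L,\qquad 2^L-2\le g\le n+1-2^L. \tag{3}$$

*In particular, a goal $D\ge2^L$ steps beyond $v$ and a goal $D'\ge2^L+1$ steps behind $v$ give the same state whenever $c\ge D'+2^L-3$ and $n\ge c+D+2^L$. This includes $(D,D')=(2^L,2^L+1)$ on a path of $2^{L+2}+11$ vertices.*

*Hence the greatest distance from $v$ to the goal that $L$ anonymous layers decide on every graph is $2^L-1$.*

The conditions on $D$, $D'$, $c$ and $n$ are the general ones from the appendix of the original paper.

## 3 What a layer can test

A path is a cycle with one point removed. We regard the vertices $0,\dots,n-1$ as elements of $\mathbb Z_{n+1}$ and call the remaining point $o$, so that $o\equiv n\equiv-1$. All congruences are modulo $n+1$. The network still runs on the path, and $o$ serves only to locate its two ends.

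A test asks whether two points lie at a given short offset. We use six symbols: the *indices* $x,y,k$, which have cost $\mu=0$, and the *markers* $c,g,o$, which have cost $\mu=1$. A *test of level $\ell$* is an indicator

$$[\,p\equiv q+s\,],\qquad |s|\le 2^\ell-\mu(p)-\mu(q), \tag{4}$$

where $p,q$ are distinct symbols and $s$ is an integer. It is a function of the positions assigned to $p$ and $q$, which may coincide. A test can be written with either symbol on the left, and every test of level $\ell$ is also one of level $\ell+1$. Let $\tau_\ell(x,y)$ be the finite bit string that lists, in a fixed order, the values of all level-$\ell$ tests on $x,y,c,g,o$.

**Proposition 1 (States are functions of tests).** *Fix $n$ and an anonymous pair network. For each $\ell\ge0$ there is a function $\Phi_\ell$ on bit strings such that, for all vertices $x,y,c,g$ of the path,*

$$z^{(\ell)}_{xy}=\Phi_\ell\big(\tau_\ell(x,y)\big).$$

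The costs account for the constants of the depth law. At level $L$, tests reach $2^L$ steps between two indices, $2^L-1$ between an index and a marker, and $2^L-2$ between two markers. The second number is the reach of the network. The third gives the room that (3) leaves between the goal and the ends of the path.

Longer tuples do not extend the reach. For $r\ge2$, let an *anonymous $r$-tuple network* start each tuple $\mathbf x=(x_1,\dots,x_r)$ from a function of the atomic types of its pairs. Let it update $z_{\mathbf x}$ from $z_{\mathbf x}$ and the multiset $\{\!\{(z_{\mathbf x[1\leftarrow k]},\dots,z_{\mathbf x[r\leftarrow k]})\}\!\}_k$, where $\mathbf x[j\leftarrow k]$ has $k$ in place of $x_j$.

**Corollary 1 (Any arity).** *Theorem 1(ii) holds for every anonymous $r$-tuple network, at every tuple with entries in $\{c,v\}$.*

## 4 Discussion

The proof is short because it never has to match the vertices of two paths. Those far from the pair and from the markers are described by negated tests, and expanding each negation as one minus a test leaves only products of equations. A non-empty product determines the middle vertex, and the empty product counts the whole cycle. The construction is shorter for a separate reason. Reachability depends only on which entries are positive, so no thresholds are needed between layers, and a minimum imposes the final edge condition without any bound on the entries.

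The ingredients have earlier sources. The theorem, and the channels $T$, $H$ and $E$ of the construction, are Mohsenvand's[1], and transitive closure by matrix products is classical[2]. The locality of logics with counting, the general phenomenon behind part (ii), was established through bijections that preserve neighbourhoods[3,4], and the original proof is of that kind. Eliminating a variable by substituting an equation is the textbook treatment of the successor function[5]. The closest precedent is the work of Durand and Grandjean[6], who use such substitution on bijective structures in place of Hanf's neighbourhood method. They eliminate existential quantifiers, with a separate cardinality argument when every equation is negated. Inclusion–exclusion is standard in counting the answers to first-order queries[7,8], and sums of products of indicators are known to capture Weisfeiler–Leman refinement and graph networks[9,10]. What we add is the application of these ideas to the depth law, with the extra point and the costs in (4) that give its exact constants in one induction, and the one-unit construction.

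## A Proofs

### Proposition 1

We use induction on $\ell$, defining $\Phi_\ell$ arbitrarily on strings that never occur. For vertices $x,y$ of the path, $x\to y$ holds exactly when $y\equiv x+1$. So every entry of the atomic type is a test of level 0, which settles $\ell=0$.

Suppose $\Phi_\ell$ exists. For any states $a,b$, the multiplicity of $(a,b)$ in the multiset of (1) is

$$N_{ab}=\sum_{k\in\mathbb Z_{n+1}}\big(1-[k\equiv o]\big)\,\big[\Phi_\ell(\tau_\ell(x,k))=a\big]\,\big[\Phi_\ell(\tau_\ell(k,y))=b\big]. \tag{5}$$

The summand is a fixed function of the level-$\ell$ tests, of which $[k\equiv o]$ is one. Every real function of finitely many bits is a polynomial in them. The summand is therefore a linear combination of products of level-$\ell$ tests, with coefficients independent of the positions.

In each product, take the tests that do not mention $k$ outside the sum. What remains has the form

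$$\sum_{k\in\mathbb Z_{n+1}}\ \prod_{i=1}^m[\,k\equiv p_i+s_i\,]=\begin{cases}n+1,& m=0,\\[2pt] \prod_{i=2}^m[\,p_1\equiv p_i+s_i-s_1\,],& m\ge1,\end{cases} \tag{6}$$

because for $m\ge1$ only $k\equiv p_1+s_1$ contributes. By (4), $|s_i|\le2^\ell-\mu(p_i)$ for each $i$, so

$$|s_i-s_1|\le 2^{\ell+1}-\mu(p_1)-\mu(p_i).$$

Each factor on the right of (6) is thus a test of level $\ell+1$, or a constant if $p_i$ and $p_1$ are the same symbol. Hence $\tau_{\ell+1}(x,y)$ determines every $N_{ab}$, and with them the multiset. It also determines $\tau_\ell(x,y)$, and so $z^{(\ell)}_{xy}$. By (1) it determines $z^{(\ell+1)}_{xy}$. □

### Theorem 1 (depth law)

*Part (i).* Let $e_T,e_H$ be the unit vectors of channels $T,H$. In both layers take $\Gamma=0$, $Az=2\sqrt n\,(z_Te_T+z_He_H)$ and $Bz=z_T(e_T+e_H)$. The gate is $\frac12$, so the first step of (2) is the simultaneous matrix update

$$T\leftarrow T+T^2,\qquad H\leftarrow H+HT .$$

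Neither MLP will change $T$ or $H$. Both stay non-negative, and after $\ell$ layers

$$T_{xy}>0\iff\operatorname{dist}(y,x)\le2^\ell,\qquad H_{xy}>0\iff\operatorname{dist}(y,g)\le2^\ell-1. \tag{7}$$

Indeed, (7) holds at $\ell=0$. If it holds at $\ell$, splitting a walk at a middle vertex shows that $(T^2)_{xy}>0$ exactly when $\operatorname{dist}(y,x)\le2^\ell+2^\ell$, and that $(HT)_{xy}>0$ exactly when $\operatorname{dist}(y,g)\le2^\ell+(2^\ell-1)$. The residual terms are positive only where these products are, so (7) holds at $\ell+1$.

Let the repeated layer's MLP be zero. The last layer's MLP uses one of its four units, to perform

$$E_{xy}\leftarrow E_{xy}-\mathrm{ReLU}(E_{xy}-H_{xy})=\min(E_{xy},H_{xy}).$$

Read out channel $E$. By (7), it is positive at $(c,v)$ exactly when $c\to v$ and $\operatorname{dist}(v,g)\le2^L-1$. □

If bounded entries are wanted, the repeated layer can subtract $\mathrm{ReLU}(T-1)$ from $T$ and $\mathrm{ReLU}(H-1)$ from $H$, as in the original construction. This uses two idle units and does not affect (7).

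*Part (ii).* By Proposition 1, it suffices to show that $\tau_L(c,v)$ is the same for all goals satisfying (3). Tests that do not mention $g$ do not change with the goal, and we show that those that mention $g$ vanish. The two arcs of the cycle from $g$ to $o$ have lengths $g+1$ and $n-g$. Both are at least $2^L-1$, whereas a test on $g$ and $o$ has $|s|\le2^L-2$. An arc from $g$ to $c$ or $v$ either stays on the path or passes through $o$, and in both cases its length is at least $2^L$. Every test that mentions $g$ has $|s|\le2^L-1$, so these tests vanish too.

For the goals $g=c+1+D$ and $g=c+1-D'$, the first two inequalities of (3) follow from $D\ge2^L$ and $D'\ge2^L+1$. The conditions on $c$ and $n$ say that $2^L-2\le c+1-D'$ and $c+1+D\le n+1-2^L$, which gives the third for both goals. For $(D,D')=(2^L,2^L+1)$ and $n=2^{L+2}+11$, take $c=2^{L+1}+4$.

*Exact reach.* The goal beyond $v$ is reachable from $v$ and the goal behind it is not, so no anonymous network of $L$ layers decides a distance of $2^L$ or more on every graph. The network of part (i) is anonymous and decides every smaller distance. □

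### Corollary 1

Use the indices $x_1,\dots,x_r,k$, all of cost 0. The initial state is again a function of the level-0 tests. In (5), the two brackets on states become $r$ brackets, one for each tuple $\mathbf x[j\leftarrow k]$. The summand is still a function of the level-$\ell$ tests, so the proofs of Proposition 1 and part (ii) continue unchanged. □
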